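# OPTIMALITY CONDITIONS WITHOUT VECTOR SUBGRADIENTS FOR D.C. VECTOR OPTIMIZATION PROBLEMS UNDER D.C. CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Kuhn–Tucker rule for local weak minima of $f-g$ under the constraint $h(x)-k(x)\notin-\operatorname{int}Z^+$, where the four mappings are convex with values in Banach spaces ordered by solid cones. The rule uses set-valued fields of scalar subgradients in place of vector subgradients, and strengthens a theorem of Gadhi and Metrane. When the domain is separable and the mappings are continuous near the reference point, we prove a converse: a point satisfying the rule is a local solution of a problem with the same values and scalarized subdifferentials at that point. In this setting no necessary condition based on those data can be stronger. On every nonseparable domain the converse fails for a suitable objective space.

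*2020 Mathematics Subject Classification:* Primary 90C29; Secondary 90C46, 49J52.
*Key words:* D.C. mapping, Local weak minimal solution, Multiplier rule, Separable space, Subgradient field.

## 1. Introduction

Multiplier rules for a difference of convex functions are usually obtained by replacing the subtracted function with one of its subgradients. For scalar problems this gives sharp conditions whose multipliers depend on the chosen subgradients; see Dolgopolik [6]. For finitely many objectives see Tuyen, Dao and Nghi [18], and for order complete vector lattices see [1].

For general ordering cones, Gadhi, Laghdir and Metrane [10], Gadhi and Metrane [11], and Guo and Li [14] (see also [17]) use vector subgradients, which are linear operators. Conditions involving approximate subdifferentials are given in [5, 7, 9]. However, the existence of vector subgradients depends on the ordering cone [2, 15]. Even a Lipschitz convex mapping may have none, or too few to reveal a direction of descent.

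We consider the problem of [11],

$$
(P)\qquad\begin{cases}Y^+-\text{Minimize } f(x)-g(x)\\ \text{subject to: } h(x)-k(x)\notin-\operatorname{int}Z^+,\end{cases}
$$

where $f,g:X\to Y\cup\{+\infty\}$ are $Y^+$-convex, and $h,k:X\to Z\cup\{+\infty\}$ are $Z^+$-convex, finite and continuous near the reference point $\bar x$.

The closest earlier result is [11, Theorem 3.5]. It assumes continuity of $f$ at $\bar x$, a Slater condition and a metric inequality. For every vector subgradient $T$ of $g$ at a local weak minimum $\bar x$, it gives positive functionals $y^*\ne0$, $z_1^*$, $z_2^*$ with $\langle z_2^*,(h-k)(\bar x)\rangle=0$ and

$$
y^*\circ T\in\partial(y^*\circ f)(\bar x)+\partial(z_1^*\circ k)(\bar x)-\partial(z_2^*\circ h)(\bar x).\tag{1.1}
$$

We replace (1.1) by a rule (R), stated in Section 3, and prove the following.

1. (R) is necessary without those three assumptions (Theorem 3.2). The operator $T$ is replaced by an arbitrary *subgradient field*, and such fields exist whenever $g$ is continuous at $\bar x$. One multiplier serves both $h$ and $k$. Its direction and the subgradient of $h$ may be prescribed, provided they form an admissible pair (Definition 2.2). We recover (1.1) in a stronger form (Corollary 3.3).

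2. Suppose that $X$ is separable and all four mappings are finite and continuous near $\bar x$. Then (R) holds if and only if $\bar x$ is a local weak minimum of some such problem with the same values and scalarized subdifferentials at $\bar x$ (Theorem 4.3). Thus (R) implies every necessary condition for this class that uses only those data.

3. The equivalence in item 2 holds for all $Y$ and $Z$ only if $X$ is separable (Theorem 4.5).

We handle the constraint by prescribing a subgradient, as is done in quasidifferentiable programming [6]. For the objective we use a fixed point argument. The idea of testing an optimality condition by constructing a problem with prescribed derivatives goes back at least to Gould and Tolle [13]. Here the mappings cannot simply be replaced by their directional derivatives, which need not exist in $Y$, and a correction of order $o(\|x-\bar x\|)$ does not suffice. Our main tool, Lemma 4.1, slows down the convergence of the difference quotients of a convex mapping while preserving its convexity and its subdifferentials at $\bar x$.

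Section 2 fixes the notation. Section 3 proves the rule, and Section 4 treats its converse.

## 2. Preliminaries

Let $X,Y,Z$ be nonzero real Banach spaces. The cones $Y^+$ and $Z^+$ are closed, convex and pointed, with nonempty interiors. We write $y\le_Y y'$ when $y'-y\in Y^+$. All dual spaces carry their weak\* topologies.

Fix $e_Y\in\operatorname{int}Y^+$ and put

$$
K_Y=\{y^*\in Y^*: y^*\ge0\text{ on }Y^+,\ \langle y^*,e_Y\rangle=1\},\qquad \sigma_Y(y)=\max_{y^*\in K_Y}\langle y^*,y\rangle .
$$

The set $K_Y$ is nonempty, convex, bounded and compact. By separation,

$$
y\in-Y^+\iff\sigma_Y(y)\le0,\qquad y\in-\operatorname{int}Y^+\iff\sigma_Y(y)<0 .
$$

Define $e_Z$, $K_Z$ and $\sigma_Z$ in the same way. The constraint of $(P)$ then reads $\sigma_Z(h(x)-k(x))\ge0$.

For $F:X\to Y\cup\{+\infty\}$, set $y^*\circ F=+\infty$ outside $\operatorname{dom}F$. The mapping $F$ is $Y^+$-convex exactly when $y^*\circ F$ is convex for all $y^*\in K_Y$. Its vector subdifferential is

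$$
\partial^vF(\bar x)=\{T\in L(X,Y): T(x-\bar x)\le_Y F(x)-F(\bar x)\text{ for all }x\in\operatorname{dom}F\}.
$$

The symbols $\partial$ and $N$ denote the subdifferential and normal cone of convex analysis.

Throughout, $\bar x\in\operatorname{dom}f\cap\operatorname{dom}g$ is feasible. A point $x\in\operatorname{dom}f$ *improves* $\bar x$ if $g(x)=+\infty$ (so that $(f-g)(x)=-\infty$, as in [11]) or if

$$
(f-g)(x)-(f-g)(\bar x)\in-\operatorname{int}Y^+ .
$$

We call $\bar x$ a *local weak minimal solution* if no feasible point near $\bar x$ improves it. In all proofs we translate so that

$$
\bar x=0,\qquad f(0)=g(0)=0 .
$$

We use standard facts of convex analysis [19]. A family of convex functions that is uniformly bounded on a ball is equi-Lipschitz on each smaller concentric ball. Hence, if $F$ is $Y^+$-convex, finite near $\bar x$ and continuous at $\bar x$, the sets $\partial(y^*\circ F)(\bar x)$, $y^*\in K_Y$, are nonempty and uniformly bounded, and

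$$
(y^*\circ F)'(\bar x;d)=\max\{\langle v^*,d\rangle: v^*\in\partial(y^*\circ F)(\bar x)\}.\tag{2.1}
$$

We also use the subdifferential sum rule when one of two summands is continuous at the point. "Continuous at $\bar x$" always includes finiteness near $\bar x$.

**Definition 2.1.** *A subgradient field of $g$ at $\bar x$ is a mapping $M:K_Y\rightrightarrows X^*$ with nonempty convex values and bounded, closed graph, such that $M(y^*)\subset\partial(y^*\circ g)(\bar x)$ for all $y^*\in K_Y$.*

The graph $\operatorname{gph}M$ is compact, so $M$ is a convex-valued usco in the terminology of [16]. Each $T\in\partial^vg(\bar x)$ gives the field $M(y^*)=\{y^*\circ T\}$. The next lemma supplies others.

**Lemma 2.1.** *Let $g$ be continuous at $\bar x$. Then $y^*\mapsto\partial(y^*\circ g)(\bar x)$ is a subgradient field. If $d\in X$ and $y\in Y$ satisfy $\langle y^*,y\rangle\le(y^*\circ g)'(\bar x;d)$ for all $y^*\in K_Y$, then so is*

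$$
M_{d,y}(y^*)=\{v^*\in\partial(y^*\circ g)(\bar x):\langle v^*,d\rangle\ge\langle y^*,y\rangle\}.
$$

P r o o f. Both graphs are bounded and are defined by continuous linear inequalities in $(y^*,v^*)$. The values are nonempty by (2.1). □

**Definition 2.2.** *A pair $(z^*,u^*)$ with $z^*\in K_Z$ and $u^*\in\partial(z^*\circ h)(\bar x)$ is admissible if either $\langle z^*,(h-k)(\bar x)\rangle>0$, or*

$$
\langle z^*,(h-k)(\bar x)\rangle=0\quad\text{and}\quad u^*\notin\partial(z^*\circ k)(\bar x)+N_{\operatorname{dom}f}(\bar x).
$$

The last requirement only discards the pairs that already satisfy a Fritz John rule with zero objective multiplier.

**Proposition 2.2** (Fan [8], Glicksberg [12]). *Let $W$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every mapping $W\rightrightarrows W$ with closed graph and nonempty convex values has a fixed point.*

## 3. Necessary optimality conditions

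Our rule is the following.

**(R)** *For every subgradient field $M$ of $g$ at $\bar x$ and every admissible pair $(z^*,u^*)$, there exist $y^*\in K_Y$, $v^*\in M(y^*)$ and $\lambda\ge0$ such that $\lambda\langle z^*,(h-k)(\bar x)\rangle=0$ and*

$$
v^*+\lambda u^*\in\partial(y^*\circ f)(\bar x)+\lambda\,\partial(z^*\circ k)(\bar x).\tag{3.1}
$$

We first deal with finitely many points.

**Lemma 3.1.** *Let $M$ be a subgradient field of $g$ at $\bar x$, and let $x_1,\dots,x_n\in\operatorname{dom}f$. If no point of their convex hull improves $\bar x$, then some $(y^*,v^*)\in\operatorname{gph}M$ satisfies*

$$
\langle y^*,f(x_i)-f(\bar x)\rangle\ge\langle v^*,x_i-\bar x\rangle,\qquad i=1,\dots,n .
$$

P r o o f. Put $c_i(y^*,v^*)=\langle y^*,f(x_i)\rangle-\langle v^*,x_i\rangle$, and suppose that $\min_ic_i<0$ on $\operatorname{gph}M$. By compactness, the $c_i$ are bounded there and $\min_i c_i$ is bounded above by a negative constant. Hence, for a small $\eta\in(0,1/n)$, the simplex $\Delta=\{\mu\in\mathbb R^n:\mu_i\ge\eta,\ \sum_i\mu_i=1\}$ satisfies

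$$
\min_{\mu\in\Delta}\sum_i\mu_ic_i(y^*,v^*)<0\quad\text{for all }(y^*,v^*)\in\operatorname{gph}M.\tag{3.2}
$$

Write $x(\mu)=\sum_i\mu_ix_i$. By hypothesis $g$ is finite on the convex hull of the $x_i$. The convex functions $\mu\mapsto\langle y^*,g(x(\mu))\rangle$, $y^*\in K_Y$, are bounded above on the standard simplex by $\max_i\sigma_Y(g(x_i))$. They are uniformly bounded below because $M$ has nonempty values and bounded range. They are therefore equi-Lipschitz on $\Delta$, so

$$
w(\mu,y^*)=\Big\langle y^*,\sum_i\mu_if(x_i)-g(x(\mu))\Big\rangle
$$

is jointly continuous on $\Delta\times K_Y$. It is also affine in $y^*$.

Let $B^*$ be a closed ball of $X^*$ containing the range of $M$. On $\Delta\times K_Y\times B^*$, the mapping

$$
(\mu,y^*,v^*)\mapsto\Big(\operatorname*{argmin}_{\nu\in\Delta}\sum_i\nu_ic_i(y^*,v^*)\Big)\times\Big(\operatorname*{argmax}_{K_Y}w(\mu,\cdot)\Big)\times M(y^*)
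$$

has closed graph and nonempty convex values. Let $(\mu,y^*,v^*)$ be a fixed point. The convexity of $f$, the inclusion $v^*\in\partial(y^*\circ g)(0)$ and (3.2) give

$$
\sigma_Y\big((f-g)(x(\mu))\big)\le\max_{K_Y}w(\mu,\cdot)=w(\mu,y^*)\le\sum_i\mu_ic_i(y^*,v^*)<0 .
$$

Thus $x(\mu)$ improves $\bar x$, a contradiction. □

**Theorem 3.2.** *If $\bar x$ is a local weak minimal solution of $(P)$, then (R) holds. It is enough that, for every finite-dimensional subspace $E\subset X$, the point $\bar x$ be a local weak minimal solution of the restriction of $(P)$ to $\bar x+E$.*

P r o o f. Fix a field $M$ and an admissible pair $(z^*,u^*)$, and put

$$
p(x)=\langle z^*,k(x)-h(0)\rangle-\langle u^*,x\rangle,\qquad D=\{x\in\operatorname{dom}f:p(x)<0\}.
$$

The function $p$ is convex and continuous at $0$, and $p(0)\le0$. Near $0$ we have $\langle z^*,(h-k)(x)\rangle\ge-p(x)$, so the points of $D$ near $0$ are feasible.

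The convex set $D$ is nonempty. Otherwise $p(0)=0$ and $0$ minimizes $p$ on $\operatorname{dom}f$. The sum rule would then give $u^*\in\partial(z^*\circ k)(0)+N_{\operatorname{dom}f}(0)$, contrary to admissibility.

Let $x_1,\dots,x_n\in D$. For $0<t\le1$, the convex hull of $tx_1,\dots,tx_n$ lies in $D$. For small $t$ it therefore contains no point improving $0$. Lemma 3.1 and the inequalities $f(tx_i)\le_Y tf(x_i)$ give $(y^*,v^*)\in\operatorname{gph}M$ with $\langle y^*,f(x_i)\rangle\ge\langle v^*,x_i\rangle$ for all $i$. Since $\operatorname{gph}M$ is compact, the finite intersection property yields one pair $(y^*,v^*)\in\operatorname{gph}M$ such that

$$
\varphi:=y^*\circ f-v^*\ge0\quad\text{on }D .
$$

Consequently the convex set $\{(\varphi(x),p(x)):x\in\operatorname{dom}f\cap\operatorname{dom}k\}+\mathbb R^2_+$ misses the open negative quadrant. Separation gives $\alpha,\lambda\ge0$, not both zero, with $\alpha\varphi+\lambda p\ge0$ on $\operatorname{dom}f\cap\operatorname{dom}k$. Since $D\neq\emptyset$, we have $\alpha>0$, and we may take $\alpha=1$.

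Evaluation at $0$ gives $\lambda p(0)=0$, which is the complementarity condition. Thus $0$ is a local minimizer of the convex function $\varphi+\lambda p$, and the sum rule gives (3.1). □

For the field $\{y^*\circ T\}$ and any admissible pair, (3.1) is (1.1) with $z_1^*=z_2^*=\lambda z^*$. The qualification conditions of [11] are needed only for nonadmissible pairs. To state this, set

$$
S=\{x:h(x)-k(\bar x)\in-\operatorname{int}Z^+\},\qquad C=\{x:k(x)-k(\bar x)\in-Z^+\}.
$$

**Corollary 3.3.** *Let $\bar x$ be a local weak minimal solution of $(P)$. Assume that $f$ is continuous at $\bar x$, that $k(a)-k(\bar x)\in-\operatorname{int}Z^+$ for some $a\in X$, and that for some $\kappa>0$ and all $x$ near $\bar x$,*

$$
\operatorname{dist}(x,C\setminus S)\le\kappa\,[\operatorname{dist}(x,C)+\operatorname{dist}(x,X\setminus S)].
$$

*Let $T\in\partial^vg(\bar x)$, let $z^*\in K_Z$ satisfy $\langle z^*,(h-k)(\bar x)\rangle\ge0$, and let $u^*\in\partial(z^*\circ h)(\bar x)$. Then there exist $y^*\in K_Y$, $z_1^*\in\mathbb R_+K_Z$ and $\lambda\ge0$ with $\lambda\langle z^*,(h-k)(\bar x)\rangle=0$ and*

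$$
y^*\circ T+\lambda u^*\in\partial(y^*\circ f)(\bar x)+\partial(z_1^*\circ k)(\bar x).
$$

P r o o f. By Theorem 3.2 we may assume that $\langle z^*,(h-k)(0)\rangle=0$. Then $\{x:\langle u^*,x\rangle\ge0\}\subset X\setminus S$. Hence, for some $c>0$ and all $x$ near $0$,

$$
\operatorname{dist}(x,C\setminus S)\le\pi(x):=c\,[\operatorname{dist}(x,C)+\max\{0,-\langle u^*,x\rangle\}].
$$

The set $C\setminus S$ contains $0$. Its points near $0$ are feasible, since they satisfy $\sigma_Z(h(x)-k(x))\ge\sigma_Z(h(x)-k(0))\ge0$.

Near $0$, the function $\sigma_Y(f(x)-Tx)$ is Lipschitz, say with constant $L$, and is nonnegative at feasible points. Therefore $\sigma_Y(f(x)-Tx)+L\pi(x)\ge0$ near $0$. Apply Theorem 3.2 to the objective $(f+L\pi e_Y)-T$ with the constant constraint mappings $e_Z$ and $0$. This gives $y^*\in K_Y$ with

$$
y^*\circ T\in\partial(y^*\circ f)(0)+L\,\partial\pi(0)\subset\partial(y^*\circ f)(0)+N_C(0)-\mathbb R_+u^* .
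$$

Under the Slater condition, $N_C(0)=\bigcup_{z_1^*\in\mathbb R_+K_Z}\partial(z_1^*\circ k)(0)$; see [4] or [11, (2.1)]. □

Since $\bar x$ is feasible, at least one such pair $(z^*,u^*)$ exists. Taking $z_2^*=\lambda z^*$ gives [11, Theorem 3.5].

**Example 3.1.** Fields give more information than vector subgradients, even when the latter exist. Let $X=\mathbb R^2$, let $Y=C[-1,1]$ have its usual order, and let $e_Y=1$. Take $Z=\mathbb R$, $k(x)=x_1$ and $h(x)=x_1+1$, so that every point is feasible. Put $\bar x=0$, $f=0$ and

$$
g(x)(s)=\max\{0,\ x_1+|x_2-s|-|s|\}.
$$

The mapping $g$ is convex and Lipschitz, and $0\in\partial^vg(0)$.

Let $T\in\partial^vg(0)$ and write $(Tx)(s)=a(s)x_1+b(s)x_2$. For $s\ne0$, the vector $(a(s),b(s))$ lies on the segment from $0$ to $(1,-\operatorname{sign}s)$. Continuity forces $a(0)=b(0)=0$. Thus (1.1) holds for every $T$, with $y^*$ the evaluation at $s=0$ and $z_1^*=z_2^*=0$.

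On the other hand, $g(t,0)=te_Y$ for $t\ge0$. So $M_{(1,0),e_Y}$ is a field, and none of its values contains $0$. Hence (R) fails, and it detects that $\bar x$ is not a solution.

**Remark 3.1.** The Lipschitz convex mapping $g:\mathbb R\to C[-1,1]$, $g(x)(s)=|x-s|$, has $\partial^vg(0)=\emptyset$, because a vector subgradient would satisfy $(T1)(s)=-\operatorname{sign}s$ for $s\neq0$. The nonemptiness asserted in [11, Remark 2.2] thus needs a further hypothesis; compare [2, 15].

## 4. Sufficient optimality conditions

In this section, *all problems have their four mappings finite and continuous near $\bar x$*. The *first-order data* of $(P)$ at $\bar x$ are the values of $f,g,h,k$ at $\bar x$, together with the sets

$$
\partial(y^*\circ f)(\bar x),\quad\partial(y^*\circ g)(\bar x),\quad\partial(z^*\circ h)(\bar x),\quad\partial(z^*\circ k)(\bar x)\qquad(y^*\in K_Y,\ z^*\in K_Z).
$$

Knowing these sets is the same as knowing the scalar directional derivatives. The data determine the four vector subdifferentials, and they determine whether (R) holds.

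Such data cannot distinguish $x^2$ from $-x^2$ at $0$. So a necessary condition based on them can be sufficient only up to a change of problem that preserves them. We prove that (R) is sufficient in this sense when $X$ is separable. Let $B$ be the closed unit ball of $X$.

**Lemma 4.1.** *Let $F:X\to Y\cup\{+\infty\}$ be $Y^+$-convex with $F(0)=0$. Assume that $F$ is finite, bounded and continuous on a neighborhood of $B$, and that $y^*\circ F$ is $L$-Lipschitz on $B$ for all $y^*\in K_Y$. Let $1>t_2>t_3>\cdots$ tend to $0$. Then there is a $Y^+$-convex mapping $F^\sharp$, the sum of $F$ and a continuous mapping $X\to Y$, such that*

*i) $F^\sharp(0)=0$ and $\partial(y^*\circ F^\sharp)(0)=\partial(y^*\circ F)(0)$ for all $y^*\in K_Y$;*

*ii) $rnF(\theta/n)\le_YF^\sharp(r\theta)$ whenever $\|\theta\|=1$, $n\ge2$ and $t_{n+1}<r\le1$.*

P r o o f. *Construction.* For $r>0$ and $0\le a\le1$, put

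$$
R(r)=\min\Big\{1,\ \inf_{n\ge2}\big((n-1)r+t_{n+1}\big)\Big\},\qquad R_a(r)=\min\{r,1\}^{1-a}R(r)^a .
$$

These functions of $r$ are positive, nondecreasing and concave, because a weighted geometric mean is concave and monotone. Moreover,

$$
\min\{r,1\}\le R_a(r)\le R(r)\le1,\qquad R(0+)=0 .
$$

For $0<r<1$, let $\ell(r)=\log(R(r)/r)$. This function is positive and nonincreasing. It tends to $+\infty$ as $r\downarrow0$, since $R(r)/r\ge\min\{m,t_{m+1}/r\}$ for every $m\ge2$.

Set $\gamma(r)=2L/\max\{1,\ell(r)\}$ for $r<1$, and $\gamma(r)=2L$ for $r\ge1$. Then $\omega(r)=\int_0^r\gamma$ is convex and nondecreasing, and $\omega(r)/r\to0$ as $r\downarrow0$.

For $x\in\operatorname{dom}F$ and $r>0$ with $\|x\|\le r$, define

$$
\Phi(x,r)=\int_0^1R_a(r)\,F\big(x/R_a(r)\big)\,da .
$$

For $r\le1$, the arguments of $F$ lie in $B$ and the integrand is continuous. For $r\ge1$ we have $\Phi(x,r)=F(x)$. Put $F^\sharp(0)=0$, put $F^\sharp=+\infty$ outside $\operatorname{dom}F$, and otherwise set

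$$
F^\sharp(x)=\Phi(x,\|x\|)+\omega(\|x\|)e_Y .
$$

By joint continuity of the integrand, $F^\sharp$ is continuous at the nonzero points of a neighborhood of $B$. It is continuous at $0$ because $\|\Phi(x,\|x\|)\|\le R(\|x\|)\sup_B\|F\|$ on $B\setminus\{0\}$. Outside $B$ it equals $F+\omega(\|\cdot\|)e_Y$. So it differs from $F$ by a continuous mapping.

*Convexity.* Fix $y^*\in K_Y$ and let $\varphi=y^*\circ F$. The perspective $(x,\rho)\mapsto\rho\varphi(x/\rho)$ is convex, and it is nonincreasing in $\rho>0$ because $\varphi(0)=0$. Since each $R_a$ is concave, $y^*\circ\Phi$ is jointly convex. Partial minimization preserves convexity, so it suffices to prove that, for $x\in\operatorname{dom}F$,

$$
\langle y^*,F^\sharp(x)\rangle=\inf\{\langle y^*,\Phi(x,r)\rangle+\omega(r): r>0,\ r\ge\|x\|\}.\tag{4.1}
$$

This is clear if $x=0$ or $\|x\|\ge1$. Let $x=r_0\theta$ with $\|\theta\|=1$ and $0<r_0<1$, and put

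$$
Q(s)=\exp(s)\,\varphi\big(\exp(-s)\theta\big),\qquad s\ge0 .
$$

The function $Q$ is nonincreasing, satisfies $|Q|\le L$, and tends to $\varphi'(0;\theta)$ at infinity. It is locally Lipschitz with $|Q'|\le|Q|+L$ almost everywhere, so it is $2L$-Lipschitz. With $\ell_0=\ell(r_0)$ we have

$$
\langle y^*,\Phi(x,r_0)\rangle=r_0\int_0^1Q(a\ell_0)\,da.\tag{4.2}
$$

Let $r=r_0\exp(\varepsilon)$ with $\varepsilon\ge0$. Concavity and positivity give $R_a(r)\le\exp(\varepsilon)R_a(r_0)$, so $0\le\log(R_a(r)/r_0)\le a\ell_0+\varepsilon$. Therefore

$$
\langle y^*,\Phi(x,r)-\Phi(x,r_0)\rangle\ge\frac{r_0}{\ell_0}\int_0^{\ell_0}[Q(s+\varepsilon)-Q(s)]\,ds .
$$

The last integral is at least $-2L\varepsilon\ell_0$ by the Lipschitz bound. It also equals $\int_{\ell_0}^{\ell_0+\varepsilon}Q-\int_0^\varepsilon Q$, which is at least $-2L\varepsilon$. Hence

$$
\langle y^*,\Phi(x,r)-\Phi(x,r_0)\rangle\ge-\gamma(r_0)r_0\varepsilon\ge-\gamma(r_0)(r-r_0)\ge\omega(r_0)-\omega(r).
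$$

This proves (4.1).

*Properties i) and ii).* By (4.2) and dominated convergence, $\langle y^*,F^\sharp(r\theta)\rangle/r\to\varphi'(0;\theta)$ as $r\downarrow0$. This gives i).

If $t_{n+1}<r<1$, then $R(r)\le nr$, so $\ell(r)\le\log n$. Now (4.2) gives

$$
\langle y^*,F^\sharp(r\theta)\rangle\ge rQ(\log n)=rn\varphi(\theta/n).
$$

The case $r=1$ follows by continuity. Since $y^*\in K_Y$ is arbitrary, ii) holds. □

We return to $(P)$, with $\bar x=0$ and $f(0)=g(0)=0$. After multiplying the norm of $X$ by a constant, we may assume that $f,g,h,k$ are finite, bounded and continuous on a neighborhood of $B$, and that their scalarizations by $K_Y$ and $K_Z$ are $L$-Lipschitz on $B$. For $d\in B$, $n\ge2$ and $0<t\le1$, put

$$
\begin{aligned}
A_n(d,t)&=\sigma_Y\Big(nf(d/n)-\frac{g(td)}t\Big),\\
H_n(d,t)&=\sigma_Z\Big(\frac{h(td)-k(0)}t-n\big(k(d/n)-k(0)\big)\Big),\\
V_n(d,t)&=\max\{A_n(d,t),-H_n(d,t)\}.
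\end{aligned}
$$

These functions are $2L$-Lipschitz in $d$.

**Lemma 4.2.** *If (R) holds, then $\liminf_{t\downarrow0}V_n(d,t)\ge0$ for all $d\in B$ and $n\ge2$.*

P r o o f. Suppose that $V_n(d,s_j)\le-\delta<0$ along a sequence $s_j\downarrow0$. Put $y=nf(d/n)+\delta e_Y$. Convexity of $f$ and the bound on $A_n$ give

$$
(y^*\circ f)'(0;d)+\delta\le\langle y^*,y\rangle\le(y^*\circ g)'(0;d)\quad\text{for all }y^*\in K_Y.\tag{4.3}
$$

By Lemma 2.1, $M_{d,y}$ is a field. We now choose an admissible pair.

If $\langle z^*,(h-k)(0)\rangle>0$ for some $z^*\in K_Z$, take this $z^*$ and any $u^*\in\partial(z^*\circ h)(0)$. The multiplier $\lambda$ in (R) is then zero.

Otherwise, for every $z^*\in K_Z$, the function

$$
t\mapsto\frac{\langle z^*,h(td)-k(0)\rangle}t=\frac{\langle z^*,(h-k)(0)\rangle}t+\frac{\langle z^*,h(td)-h(0)\rangle}t
$$

is nondecreasing. The compact sets

$$
\Big\{z^*\in K_Z:\Big\langle z^*,\frac{h(s_jd)-k(0)}{s_j}-n\big(k(d/n)-k(0)\big)\Big\rangle\ge\delta\Big\}
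$$

therefore decrease with $j$. They are nonempty because $H_n(d,s_j)\ge\delta$. Let $z^*$ belong to all of them. The scalarized difference quotients of $h$ are bounded, so letting $j\to\infty$ gives

$$
\langle z^*,(h-k)(0)\rangle=0,\qquad(z^*\circ h)'(0;d)\ge(z^*\circ k)'(0;d)+\delta .
$$

Choose $u^*\in\partial(z^*\circ h)(0)$ with $\langle u^*,d\rangle=(z^*\circ h)'(0;d)$. Then $u^*\notin\partial(z^*\circ k)(0)$. Since $N_{\operatorname{dom}f}(0)=\{0\}$, the pair is admissible.

In either case, (R) gives $y^*\in K_Y$, $v^*\in M_{d,y}(y^*)$ and $\lambda\ge0$ such that

$$
\langle y^*,y\rangle\le\langle v^*,d\rangle\le(y^*\circ f)'(0;d)+\lambda\big[(z^*\circ k)'(0;d)-\langle u^*,d\rangle\big]\le(y^*\circ f)'(0;d).
$$

This contradicts (4.3). □

**Theorem 4.3.** *Let $X$ be separable, and let $f,g,h,k$ be finite and continuous near the feasible point $\bar x$. The following are equivalent.*

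*i) (R) holds.*

*ii) $\bar x$ is a local weak minimal solution of some problem of the form $(P)$ whose mappings are finite and continuous near $\bar x$ and have the same first-order data at $\bar x$.*

*iii) There are cone-convex mappings $\tilde f,\tilde k$, obtained by adding continuous mappings to $f,k$, such that $(\tilde f,g,h,\tilde k)$ has the same first-order data at $\bar x$ and, for all $x\ne\bar x$ near $\bar x$,*

$$
h(x)-\tilde k(x)\notin-\operatorname{int}Z^+\ \Longrightarrow\ (\tilde f-g)(x)-(\tilde f-g)(\bar x)\notin-Y^+ .
$$

P r o o f. Clearly iii) implies ii). Since (R) depends only on the first-order data, ii) implies i) by Theorem 3.2.

Assume i). Take finite-dimensional subspaces $X_2\subset X_3\subset\cdots$ with dense union. Each $B\cap X_n$ is compact, and the functions $V_n(\cdot,t)$ are equi-Lipschitz. By Lemma 4.2 we can therefore choose $1>t_2>t_3>\cdots$, tending to $0$, such that

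$$
V_n(d,t)\ge-1/n\quad\text{for }d\in B\cap X_n,\ 0<t\le t_n .
$$

Every unit vector $\theta$ is within $2\operatorname{dist}(\theta,X_n)$ of $B\cap X_n$. Hence

$$
V_n(\theta,t)\ge-\frac1n-4L\operatorname{dist}(\theta,X_n)\quad\text{for }\|\theta\|=1,\ 0<t\le t_n.\tag{4.4}
$$

In the spirit of the constructions of Gâteaux differentiable convex functions in [3], define

$$
\psi(x)=\sup_{n\ge2}\Big\{4L\operatorname{dist}(x,X_n)+\frac{3\|x\|-t_{n+1}}n\Big\}.
$$

This function is convex, Lipschitz and nonnegative, and $\psi(0)=0$. Fix $d\in X$ and $m\ge2$. At $x=td$ with $t>0$ small, the terms with $n<m$ are negative. Thus

$$
0\le\psi'(0;d)\le4L\operatorname{dist}(d,X_m)+3\|d\|/m .
$$

Letting $m\to\infty$ shows that $\psi'(0;d)=0$.

Apply Lemma 4.1, with the sequence $(t_n)$, to $f$ and to $k-k(0)$. Put

$$
\tilde f=f^\sharp+\psi e_Y,\qquad\tilde k=k(0)+(k-k(0))^\sharp+\psi e_Z .
$$

These mappings are cone-convex, differ from $f,k$ by continuous mappings, and leave the first-order data unchanged.

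Let $x=r\theta$ with $\|\theta\|=1$ and $0<r\le t_2$. Choose $n$ with $t_{n+1}<r\le t_n$. Then $\psi(x)/r\ge4L\operatorname{dist}(\theta,X_n)+2/n$, so (4.4) gives

$$
rV_n(\theta,r)+\psi(x)>0.\tag{4.5}
$$

By Lemma 4.1 ii),

$$
\sigma_Y\big((\tilde f-g)(x)\big)\ge rA_n(\theta,r)+\psi(x),\qquad\sigma_Z\big((h-\tilde k)(x)\big)\le rH_n(\theta,r)-\psi(x).
$$

By (4.5), either $\sigma_Y((\tilde f-g)(x))>0$ or $\sigma_Z((h-\tilde k)(x))<0$. This is iii). □

**Corollary 4.4.** *Fix a separable space $X$ and ordered spaces $Y,Z$. Consider the problems $(P)$ whose mappings are finite and continuous near $\bar x$. Let (Q) be any property of the first-order data that holds whenever $\bar x$ is a local weak minimal solution of such a problem. Then (R) implies (Q).*

P r o o f. If (R) holds, then (Q) holds for the problem in Theorem 4.3 ii), which has the same data. □

**Example 4.1.** The passage from $f$ to $\tilde f$ cannot in general be a perturbation of order $o(\|x-\bar x\|)$. Let $X=\mathbb R$, $Y=C[0,1]$, $e_Y=1$ and $\bar x=0$, with $Z=\mathbb R$, $h=1$ and $k=0$. Put

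$$
f(x)(s)=\max\{0,x-s\},\qquad g(x)=f(x)+\tfrac x2e_Y,\qquad\tilde f(x)(s)=\max\{0,x-s^2\}.
$$

For a probability measure $\mu\in K_Y$, both $\mu\circ f$ and $\mu\circ\tilde f$ have subdifferential $[0,\mu(\{0\})]$ at $0$.

For $x<0$ we have $(\tilde f-g)(x)=-\frac x2e_Y$. For $0<x<\frac12$, the function $(\tilde f-g)(x)$ takes the positive value $\frac x2-x^2$ at $s=x$. So $0$ is a local weak minimum of $\tilde f-g$, and (R) holds for both problems. Yet $(f-g)(x)=-\frac x2e_Y$ for all $x$, and no perturbation of order $o(|x|)$ makes $0$ a local weak minimum of this mapping.

**Remark 4.1.** The example also marks the scope of Corollary 4.4. Tests that use more than the first-order data, such as $\varepsilon$-subdifferentials or a derivative of $f-g$ itself, can reject a point satisfying (R).

Finally, we show that separability is exactly the right hypothesis on $X$.

**Theorem 4.5.** *Let $X$ be a nonseparable Banach space. There is a problem $(P)$ on $X$, with $Y=\ell_\infty(I)$ for some set $I$, $Z=\mathbb R$ and Lipschitz mappings, for which statement i) of Theorem 4.3 holds at $\bar x=0$ and statement ii) fails.*

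P r o o f. *The problem.* Choose $\xi\in X^*$ and $d_0\in X$ with $\|\xi\|=\|d_0\|=\langle\xi,d_0\rangle=1$. Put $\Pi x=x-\langle\xi,x\rangle d_0$. Since $\ker\xi$ is nonseparable, Riesz's lemma and transfinite induction give unit vectors $b_\alpha\in\ker\xi$, $\alpha<\omega_1$, such that

$$
\operatorname{dist}(b_\beta,\operatorname{span}\{b_\alpha:\alpha<\beta\})\ge\tfrac12 .
$$

The vectors $w_{\alpha\beta}=b_\alpha+b_\beta$, $\alpha<\beta$, have norm at most $2$ and mutual distances at least $\frac12$. For each $\beta<\omega_1$, choose an injection $\alpha\mapsto c(\alpha,\beta)$ from $\{\alpha:\alpha<\beta\}$ into the positive integers.

Let $I$ be the set of finite-dimensional subspaces of $\ker\xi$. For $E\in I$, only finitely many pairs satisfy $\operatorname{dist}(w_{\alpha\beta},E)<\frac16$, because their nearest points in $E$ form a bounded $\frac16$-separated set. Let $j(E)$ be the largest value of $c$ on these pairs, or $1$ if there are none.

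Give $Y=\ell_\infty(I)$ its usual order and let $e_Y=1$. Put $f=0$, $h=1$, $k=0$ and

$$
g(x)(E)=\max\Big\{\operatorname{dist}(\Pi x,E),\ \langle\xi,x\rangle-\frac1{j(E)}\Big\}.
$$

Then $g$ is $Y^+$-convex and $2$-Lipschitz, and $g(0)=0$.

If $X'\subset X$ is a finite-dimensional subspace and $E=\Pi X'$, then $g(x)(E)=0$ for all $x\in X'$ with $\|x\|\le1/j(E)$. No such $x$ improves $0$. By Theorem 3.2, (R) holds.

*Failure of ii).* Let $(\tilde f,\tilde g,\tilde h,\tilde k)$ be cone-convex, finite and continuous near $0$, with the same first-order data. Choose $\rho>0$ and $L\ge1$ such that on $\rho B$ these mappings are finite, every point is feasible, and all coordinates of $\tilde g$ are $L$-Lipschitz. Put $\delta=1/(8L)$ and $q=\sigma_Y\circ\tilde f$.

For each $d\in X$, the continuous functions $y^*\mapsto\langle y^*,\tilde f(td)\rangle/t$ decrease to $0$ on $K_Y$ as $t\downarrow0$. By Dini's theorem, $q(td)/t\to0$. Since $\omega_1$ is not a countable union of countable sets, there are an uncountable $\Gamma\subset\omega_1$ and $t_0\in(0,\rho/3)$ such that

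$$
q(3td_0)<\frac{\delta t}6,\qquad q(3\delta tb_\alpha)<\frac{\delta t}6\qquad(\alpha\in\Gamma,\ 0<t<t_0).\tag{4.6}
$$

Fix $t\in(0,t_0)$. We claim that, for some integer $m$,

$$
\tilde g(td_0)(E)\ge t/2\quad\text{whenever }j(E)\ge m.\tag{4.7}
$$

Otherwise there are $E_i\in I$ with $j(E_i)\to\infty$ and $\tilde g(td_0)(E_i)<t/2$. Let $y^*\in K_Y$ be a cluster point of the evaluations at the $E_i$. Then $\langle y^*,\tilde g(td_0)\rangle\le t/2$, while $\langle y^*,g(sd_0)\rangle=s$ for all $s>0$. Equality of the data gives $(y^*\circ\tilde g)'(0;d_0)=1$, so $\langle y^*,\tilde g(td_0)\rangle\ge t$ by convexity. This contradiction proves (4.7).

Some $\beta\in\Gamma$ has infinitely many predecessors in $\Gamma$. One of them, $\alpha$, satisfies $c(\alpha,\beta)\ge m$. Put

$$
x=td_0+\delta tw_{\alpha\beta}.
$$

This is the average of $3td_0$, $3\delta tb_\alpha$ and $3\delta tb_\beta$. By (4.6) and the convexity of $q$, we have $q(x)<\delta t/6$. We now bound each coordinate of $\tilde g(x)$ from below.

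- If $j(E)\ge m$, then (4.7) gives $\tilde g(x)(E)\ge t/2-2L\delta t=t/4\ge\delta t/6$.
- If $j(E)<m$, then $\operatorname{dist}(w_{\alpha\beta},E)\ge\frac16$. Near $0$, the function $g(\cdot)(E)$ equals the sublinear function $\operatorname{dist}(\Pi\,\cdot,E)$. The latter is therefore the directional derivative of $\tilde g(\cdot)(E)$ at $0$. By convexity, $\tilde g(x)(E)\ge\operatorname{dist}(\Pi x,E)\ge\delta t/6$.

Hence $\sigma_Y((\tilde f-\tilde g)(x))\le q(x)-\delta t/6<0$. The point $x$ is feasible, improves $0$, and has norm at most $2t$. Since $t$ can be arbitrarily small, $0$ is not a local weak minimal solution. □
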